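\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{A Positive-Real Criterion for Slow Low-Pass Filters\\ in Constant Off-Time Current-Mode Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\maketitle

\begin{abstract}
Filtering the sensed switch current is a common remedy for interference in current-mode control. However, the available large-signal criterion treats only first-order filters and cannot be met when the filter is slow. This paper treats stable, strictly proper rational filters of any order, scaled sufficiently far below the switching frequency. The inductor-current slopes are constant, and the interference repeats every cycle. In constant off-time peak control, a strictly positive real filter makes a continuous-conduction operating point globally asymptotically stable for every compensation slope, under a sharp bound on the interference. A bound on the inductor current is assumed only if the minimum on time is positive. Conversely, if a filter with nonincreasing gain is not positive real, some compensation slope destabilizes the loop. At any fixed slope, no filter of relative degree two or more gives small-signal stability. In constant on-time valley control without slope compensation, no filter does.
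\end{abstract}

\section{Introduction}
A low-pass filter between the current sensor and the comparator is the usual protection against interference. Cui and Avestruz~\cite{note}, building on~\cite{partone,parttwo,lcss}, proposed placing its cut-off well below the switching frequency, and gave large-signal criteria for a first-order filter. Those criteria are only sufficient, assume that the inductor current is bounded, and stop short of slow filters. In their notation, the first term in \cite[Theorem~2]{note} is $\hat I_{\max}/[4\hat\tau\sinh^2(\hat T^{\min}_{\text{on}}/2\hat\tau)]$, with $\hat I_{\max}\ge1$ and $\hat T^{\min}_{\text{on}}\le1$. It exceeds the permitted value $1/2$ once the time constant reaches two thirds of the on time. Fang's analyses~\cite{fangcot,fangunified} allow higher-order dynamics, but are local.

This paper asks which filters can be made slow. We fix a rational filter shape, let its time scale grow, and analyze the switched current loop without averaging. For constant off-time control and filters with nonincreasing gain, \emph{positive realness is necessary, and strict positive realness is sufficient, for large-signal stability at every compensation slope} (Theorems~\ref{thm:global} and~\ref{thm:converse}). Sufficiency holds for repeating interference up to a sharp bound proportional to the dc current. It requires a bound on the inductor current only when the minimum on time is positive. Theorem~\ref{thm:fixed} shows that, at a fixed slope, every sufficiently slow all-pole filter of order two or more fails. Section~\ref{sec:valley} shows that uncompensated valley control fails with every sufficiently slow filter, and finds the slope needed to repair it.

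The large-signal proof adapts the Kalman--Yakubovich--Popov lemma and Popov's Lyapunov function~\cite{khalil} to a modulator that gates its own measurement. Over a few cycles, a slow filter of relative degree one acts like the integrator of charge control~\cite{charge}, without its reset. The role of relative degree has precedents in relay feedback~\cite{relay} and in the zeros of rapidly sampled systems~\cite{zeros}.

\section{System Description}
We begin with constant off-time peak control. The inductor current rises with slope $m_1$ and falls with slope $m_2$, both constant. Time is measured in units of the steady-state on time $\Ton=m_2\Toff/m_1$, and current in units of the ripple $m_1\Ton$. The off time is then $T_0=\Toff/\Ton$, the steady-state period is $T=1+T_0$, and the duty ratio is $D=1/T$.

The filter has transfer function $H(\tau s)$. Its \emph{shape} $H(s)=C(sI-F)^{-1}B$ is a real minimal realization of order $N$, with $F$ Hurwitz and $H(0)=1$. We write $r$ for the relative degree, $b=CF^{r-1}B$ for the high-frequency gain, and $\eps=\Ton/\tau$. As in~\cite{note}, the filter input is the switch current plus interference during the on interval, and zero during the off interval.

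Let $\xi_n\in\mathbb R^N$ be the filter state at the $n$th turn-off, and let $v_n\ge0$ be the following valley current. The loop is
\begin{align}
 \xi_n&=X(t_n;\xi_{n-1},v_{n-1}),\qquad v_n=\max\{v_{n-1}+t_n-1,\,0\},\label{eq:loop}\\
 X(t;\xi,v)&=e^{\eps F(T_0+t)}\xi+\eps\int_0^te^{\eps F(t-t')}B\,[v+t'+w(t')]\,dt'.\label{eq:X}
\end{align}
The maximum accounts for discontinuous conduction during transients. The on time is limited by fixed constants $0\le T_{\min}<1<T_{\max}<\infty$. Given a command $I_c$ and a compensation slope $m_s\ge0$, it is the first $t_n\in[T_{\min},T_{\max}]$ with
\begin{align}\label{eq:trip}
 CX(t_n;\xi_{n-1},v_{n-1})+m_st_n\ge I_c,
\end{align}
and it equals $T_{\max}$ if there is no such time. The value $t_n=0$ is a skipped pulse. The on time need not depend continuously on the state.

The interference is timed from turn-on. Given $A_{ub}\ge0$ and $\beta\in[0,1]$, we call it \emph{admissible} if it is continuous and
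\begin{align}
 |w(t)|\le A_{ub},\qquad |\bar w|\le\beta A_{ub},\qquad\text{where }\bar w=\int_0^1w(t)\,dt.
\end{align}
The choice $\beta=1$ bounds only the amplitude. The interference of~\cite{note}, whose spectrum lies above $\omega_l$, is admissible with $\beta=\min\{1,2/(\omega_l\Ton)\}$.

We write the command as $I_c=m_s+I_0/T$ and hold $I_0>1/2$ fixed, so that changing $m_s$ does not change the steady state. The \emph{operating point} $(\xi^*,v^*)$ solves the linear equations $\xi^*=X(1;\xi^*,v^*)$ and $C\xi^*=I_0/T$. Since $I-e^{\eps TF}=-\eps TF+O(\eps^2)$ and $-CF^{-1}B=1$, the solution is unique for small $\eps$, and
\begin{align}\label{eq:op}
 v^*=I_0-\tfrac12-\bar w+O(\eps),\qquad F\xi^*=-B\mu+O(\eps),\qquad \mu\triangleq\frac{v^*+\frac12+\bar w}{T}.
\end{align}
Thus $I_0$ is the limiting mean inductor current without interference. On $[0,T_{\max}]$ we have $X(t;\xi^*,v^*)=\xi^*+O(\eps)$, so
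\begin{align}\label{eq:Xdot}
 \partial_tX(t;\xi^*,v^*)=\eps B\,[v^*+t+w(t)-\mu]+O(\eps^2).
\end{align}
The operating point is the only candidate for a period-one orbit in continuous conduction. It is an orbit if $v^*>0$ and the comparator does not trip before $t=1$.

The shape $H$ is \emph{positive real} if $\Re H(j\omega)\ge0$ for all $\omega$. It is \emph{strictly positive real} if $\Re H(j\omega)>0$ for all $\omega$ and $\lim_{\omega\to\infty}\omega^2\Re H(j\omega)>0$. Such a filter may have any order and may be resonant.

\begin{theorem}\label{thm:global}
Consider the loop \eqref{eq:loop}--\eqref{eq:trip} with a strictly positive real $H$ and with $I_0>\frac12+\beta A_{ub}$. Suppose that
\begin{align}\label{eq:amp}
 (1+\beta)A_{ub}<(1-D)I_0 .
\end{align}
Then there is $\eps_0>0$ such that the following hold for every $\eps\le\eps_0$, every $m_s\ge0$ and every admissible $w$.
\begin{enumerate}
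\item[(a)] If $T_{\min}=0$, the operating point is an orbit and is globally asymptotically stable on $\mathbb R^N\times[0,\infty)$.
\item[(b)] If $T_{\min}>0$, it is an asymptotically stable orbit and attracts every trajectory whose current stays in $[0,I_{\max}]$. Here $I_{\max}$ is any bound given in advance, and $\eps_0$ depends on it.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\eps$ is sufficiently small. The letter $K$ denotes positive constants that may change from line to line. No constant depends on $\eps$, $m_s$, $w$ or the trajectory. A quantity without an index is taken at cycle $n$, and $\Delta f=f_n-f_{n-1}$. Define
\begin{gather*}
 \eta_n=\xi_n-\xi^*,\qquad y_n=C\eta_n,\qquad x_n=v_n-v^*,\qquad \delta_n=t_n-1,\\
 d_n=\Delta x,\qquad \bar x_n=x_{n-1}+d_n/2,\qquad u_n=x_{n-1}+\delta_n/2 .
\end{gather*}
By \eqref{eq:op}, $0<v^*\le K$. We have $d=\delta$ unless the current is clamped at zero, in which case $\delta<d\le0$ and $x_n=-v^*$. Clamping moves $x_{n-1}+\delta$ toward zero. Hence
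\begin{align}\label{eq:xsq}
 \Delta(x^2/2)=d\,\bar x\le\delta u .
\end{align}
Let $\nu=y+m_s\delta$. By \eqref{eq:trip}, $\nu\ge0$ if $t=T_{\min}$, $\nu\le0$ if $t=T_{\max}$, and $\nu=0$ otherwise. At both limits $|\delta|$ is a positive constant. Therefore
\begin{align}\label{eq:comp}
 y\delta\le0,\qquad |y|=m_s|\delta|+|\nu|,\qquad |\nu|\le K|y||\delta| .
\end{align}

\subsection{Charge Balance and Filter Energy}
The charge delivered to the filter in one cycle, less the steady-state amount for the same duration, is
\begin{align}\label{eq:q}
 q&=\int_0^{t}[v_{n-1}+t'+w(t')]\,dt'-\mu(T_0+t)\nonumber\\
  &=tu+\int_1^{t}[\mu T_0+w(t')-\bar w]\,dt'=tu+\rho\,\delta .
\end{align}
Since $\mu T_0=(1-D)I_0+O(\eps)$, condition \eqref{eq:amp} gives $\rho_0\le\rho\le K$ for a constant $\rho_0>0$.

Subtracting the operating point from \eqref{eq:X} gives
\begin{align*}
 \eta_n=e^{\eps F(T_0+t)}\eta_{n-1}+\eps\int_0^te^{\eps Ft'}B\,dt'\;x_{n-1}+\int_1^t\partial_tX(t';\xi^*,v^*)\,dt' .
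\end{align*}
We expand the exponentials and use \eqref{eq:Xdot} and $t|x_{n-1}|\le|q|+K|\delta|$. The result is
\begin{align}\label{eq:inc}
 \Delta\eta=\eps(T_0+t)F\eta+\eps Bq+R,\qquad |R|\le K\eps^2(|\eta|+|q|+|\delta|),
\end{align}
at first with $\eta_{n-1}$ in place of $\eta$. That version implies $|\Delta\eta|\le K\eps(|\eta_n|+|q|+|\delta|)$, so \eqref{eq:inc} also holds with $\eta=\eta_n$.

By the Kalman--Yakubovich--Popov lemma \cite[Lemmas 6.1 and 6.3]{khalil}, a strictly positive real $H$ admits a symmetric $P>0$ with $PF+F^{\top}P<0$ and $PB=C^{\top}$. In particular $r=1$ and $b=B^{\top}PB>0$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
 (C\zeta)^2\le b\,\zeta^{\top}P\zeta\qquad\text{for all }\zeta\in\mathbb R^N.
\end{align}
Set $g=\eps q-\Delta y/b$. Multiplying \eqref{eq:inc} by $C$ and using $\eps|q|\le|\Delta y|/b+|g|$, we obtain
\begin{align}\label{eq:g}
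 |g|\le K\eps(|\eta|+|\Delta y|+\eps|\delta|),\qquad |R|\le K\eps(\eps|\eta|+|\Delta y|+\eps|\delta|).
\end{align}
Let $E=\frac12\eta^{\top}P\eta$, so that $\Delta E=\eta^{\top}P\Delta\eta-\frac12\Delta\eta^{\top}P\Delta\eta$. Choose $a>0$ with $T_0\,\zeta^{\top}PF\zeta\le-3a|\zeta|^2$ for all $\zeta$. From \eqref{eq:inc}--\eqref{eq:g} and $2\eps|\eta||\Delta y|\le\eps^{3/2}|\eta|^2+\eps^{1/2}(\Delta y)^2$,
\begin{align}\label{eq:E}
 \Delta E\le\eps yq-\frac{(\Delta y)^2}{2b}-2a\eps|\eta|^2+K\eps^{1/2}(\Delta y)^2+K\eps^2\delta^2 .
\end{align}

\subsection{Energy Supplied by the Modulator}
Let $L=T_{\max}$ in case (a) and $L=\max\{T_{\max},I_{\max}\}$ in case (b). In case (b) we consider only cycles with $x_{n-1}\le L$. Let $G=\min\{x,L\}$, which satisfies $|G|\le K$. By \eqref{eq:comp}, $0\le-y\Delta G\le|y||\delta|$. We claim that, for a constant $K_1$,
\begin{align}\label{eq:supply}
 yq+m_s\Delta(x^2/2)\le-K_1\,y\,\Delta G .
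\end{align}
Both $y\rho\delta$ and $y(u-\bar x)=y(\delta-d)/2$ are nonpositive. The left side of \eqref{eq:supply} is therefore at most $\Lambda\bar x$, where $\Lambda=yt+m_sd$. Without clamping, $\Lambda=y\delta+\nu$. If $\delta=0$, then $y=d=0$ and there is nothing to prove. Otherwise there are three cases.

\emph{Case 1: $\bar x<0$.} Here $|\bar x|\le v^*$ and $x_{n-1},x_n\le L$, so $\Delta G=d$. It suffices to show $\Lambda\ge-K|y||d|$. For $\delta>0$ this follows from \eqref{eq:comp}. For $\delta<0$ we have $y\ge m_s|\delta|$, and
\begin{align*}
 \Lambda+y|d|\ge y\Big(1-|\delta|-\frac{|d|}{|\delta|}+|d|\Big)=y\,(1-|\delta|)\Big(1-\frac{|d|}{|\delta|}\Big)\ge0 .
\end{align*}

\emph{Case 2: $\bar x\ge0$, with clamping.} Here $x_{n-1}\le1$, so $\Delta G=d$. Also $\bar x\le|d|/2$ and $\Lambda\le y$, which gives $\Lambda\bar x\le y|d|/2$.

\emph{Case 3: $\bar x\ge0$, without clamping.} If $t>T_{\min}$, then $\Lambda=y\delta+\nu\le0$. If $t=0$, then $\Lambda=m_sd\le0$. If $t=T_{\min}>0$, then $\Delta G=\delta$ and $\Lambda\bar x\le\nu L\le K|y||\delta|$.

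This proves \eqref{eq:supply}. Combining it with \eqref{eq:E} shows that $V_1=E+\eps m_sx^2/2$ satisfies
\begin{align}\label{eq:V1}
 \Delta V_1\le-K_1\eps\,y\Delta G-2a\eps|\eta|^2-\frac{(\Delta y)^2}{4b}+K\eps^2\delta^2 .
\end{align}

Let $m_0=\max\{1,2K_1|C|^2/a\}$, and suppose first that $m_s\ge m_0$. Since $|\delta|\le|y|/m_s$, \eqref{eq:V1} gives $\Delta V_1\le-a\eps|\eta|^2$. The function $V_1$ is positive definite in $(\eta,x)$, so the operating point is a stable orbit. Summation gives $\eta_n\to0$, and hence $\delta_n\to0$. Then $q_n\to0$ by \eqref{eq:g}, and $x_n\to0$ by \eqref{eq:q}. It remains to treat $0\le m_s\le m_0$.

\subsection{The Filter Error Becomes Small}
Define
\begin{align*}
 W=V_1+K_1\eps\,yG+\eps\Big(\frac{\eps x^2}{2}-\frac yb\Big).
\end{align*}
Because $\Delta(yG)=y\Delta G+G_{n-1}\Delta y$, the second term cancels the first term of \eqref{eq:V1}, at a cost of at most $K\eps|\Delta y|$. The increment of the third term is $\eps^2(d\bar x-q)+\eps g$. Without clamping, $d\bar x-q=-\bar x-\rho\delta$. With clamping, all these quantities are bounded. Since $x_n\ge-v^*$, in both cases $d\bar x-q\le K-|x_n|$. Using \eqref{eq:g} and Young's inequality, we find
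\begin{align}
 \Delta W\le-a\eps|\eta_n|^2-\eps^2|x_n|+K\eps^2 .
\end{align}
If $\Delta W>-\eps^2$, it follows that $|\eta_n|^2\le K\eps$ and $|x_n|\le K$. As $m_s\le m_0$, this implies $W_n\le K_2\eps$ for a constant $K_2$. Thus in every cycle
\begin{align*}
 W_n\le\max\{W_{n-1}-\eps^2,\,K_2\eps\},
\end{align*}
and $W_n\le K_2\eps$ for all large $n$. Finally, $W\ge E-K\eps|\eta|$. Hence, for all large $n$,
\begin{align}\label{eq:small}
 |\eta_n|\le K\eps^{1/2}\le\theta,\qquad\theta\triangleq\eps^{1/4}.
\end{align}

\subsection{Convergence of the Switching Times}
A small filter error does not by itself exclude large subharmonics in the current. To exclude them, choose a constant $t_0\in(0,\frac12]$ with $\rho_0\ge8t_0(v^*+\frac12)$, and let
\begin{align*}
 \psi(t)=\frac{t-1}{\max\{t,t_0\}} .
\end{align*}
This function is increasing, with $|\psi|\le K|\delta|$ and $|\psi-\delta|\le K\delta^2$. We claim that, with $c=\rho_0/T_{\max}$,
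\begin{align}\label{eq:psi}
 \psi q\ge\Delta(x^2/2)+c\,\delta^2 .
\end{align}
By \eqref{eq:q}, $\psi q=\delta u+(\psi t-\delta)u+\rho\psi\delta$, and \eqref{eq:xsq} handles the first term. If $t\ge t_0$, the middle term vanishes and the last is at least $c\delta^2$. If $t<t_0$, then $0\le\psi t-\delta\le1$, so the middle term is at least $-(v^*+\frac12)$. The last term is at least $\rho_0\delta^2/t_0$, with $\delta^2\ge\frac14$. Half of it offsets the middle term, and the other half exceeds $c\delta^2$. This proves \eqref{eq:psi}.

By the comparator rule, $-\psi(t_n)$ is a subgradient at $y_n$ of a convex function $\Phi\ge0$ with $\Phi(0)=0$. For $m_s>0$, take $\Phi(y)=-\int_0^y\psi(\operatorname{sat}(1-y'/m_s))\,dy'$, where $\operatorname{sat}$ is the projection onto $[T_{\min},T_{\max}]$. For $m_s=0$, take $\Phi(y)=\max\{-\psi(T_{\min})y,-\psi(T_{\max})y\}$. In both cases $\Delta\Phi\le-\psi\Delta y$. Set
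\begin{align*}
 U=\frac{\Phi(y)}b+\frac{\eps x^2}2,\qquad Z=E-\frac{y^2}{2b}.
\end{align*}
Here $Z\ge0$ by \eqref{eq:CS}. From \eqref{eq:psi} and \eqref{eq:E}, respectively,
\begin{align}\label{eq:UZ}
 \Delta U\le\psi g-c\eps\delta^2,\qquad
 \Delta Z\le yg-2a\eps|\eta|^2+K\eps^{1/2}(\Delta y)^2+K\eps^2\delta^2 .
\end{align}

Now let $V_2=Z+(m_s+\theta)U+\theta V_1$. By \eqref{eq:V1} and \eqref{eq:UZ},
\begin{align*}
 \Delta V_2\le{}&(y+m_s\psi+\theta\psi)\,g+K_1\theta\eps|y||\delta|\\
 &-2a\eps|\eta|^2-(c\theta-K\eps)\,\eps\delta^2-\Big(\frac{\theta}{4b}-K\eps^{1/2}\Big)(\Delta y)^2 .
\end{align*}
Suppose that $|\eta_n|\le\theta$. Then \eqref{eq:comp} gives
\begin{align*}
 |y+m_s\psi|\le|\nu|+m_s|\psi-\delta|\le K|y||\delta|\le K\theta|\delta| .
\end{align*}
By \eqref{eq:g}, the first two terms in the bound on $\Delta V_2$ total at most
\begin{align*}
 K\theta\eps|\delta|(|\eta|+|\Delta y|+\eps|\delta|)\le\tfrac12c\theta\eps\delta^2+K\theta\eps\big(|\eta|^2+(\Delta y)^2+\eps^2\delta^2\big).
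\end{align*}
Since $\theta=\eps^{1/4}$, we conclude that
\begin{align}\label{eq:V2}
 \Delta V_2\le-a\eps|\eta|^2-\tfrac14c\theta\eps\delta^2\qquad\text{whenever }|\eta_n|\le\theta .
\end{align}
By \eqref{eq:small} this holds for all large $n$. As $V_2\ge0$, we get $\eta_n\to0$ and $\delta_n\to0$, and then $x_n\to0$ as before.

The function $V_2$ is continuous, vanishes at the operating point, and is at least $\theta(E+\eps x^2/2)$. If it is small at cycle $n-1$, then $|\eta_n|\le K\eps\le\theta$ by \eqref{eq:inc}, so \eqref{eq:V2} applies. Its small sublevel sets are therefore invariant, and the operating point is a stable orbit.
\end{proof}

We turn to necessity, for which we linearize the loop. The formulas carry a sign $\ell$, equal to $+1$ here and to $-1$ in Section~\ref{sec:valley}. Let
\begin{align}
 M=e^{\eps TF},\qquad\gamma=\eps\int_0^1e^{\eps Ft}B\,dt,\qquad f=\partial_tX(1;\xi^*,v^*),\qquad\sigma=Cf .
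\end{align}
The crossing at $t=1$ is \emph{transversal} if $m_s+\ell\sigma\ne0$. In that case the linearized cycle map $J$ satisfies
\begin{align}
 \det(zI-J)&=\frac{\det(zI-M)\,\chi(z)}{m_s+\ell\sigma},\label{eq:det}\\
 \chi(z)&=m_s(z-1)+zC(zI-M)^{-1}[\gamma+\ell(z-1)f].\label{eq:chi}
\end{align}
We call the operating point \emph{small-signal stable} if it is an orbit, the crossing is transversal, and all $N+1$ eigenvalues of $J$ lie in the open unit disk. Near a transversal orbit the cycle map is continuously differentiable, so an eigenvalue with $|z|>1$ makes the orbit unstable.

Appendix~\ref{app} derives \eqref{eq:det} and the following limits as $\eps\to0$, where $\alpha=T_0/T$.
\begin{enumerate}
\item[(i)] If $\eps m_s\to\kappa\ge0$, then, away from the poles of $H$,
\begin{align}\label{eq:slow}
 T\chi(1+\eps T\lambda)\to H(\lambda)+\kappa T^2\lambda .
\end{align}
\item[(ii)] If $w=0$ and $m_s>0$ is fixed, then, for $p\ne0$,
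\begin{align}\label{eq:mid}
 \eps^{-r/(r+1)}\chi\big(1+\eps^{r/(r+1)}p\big)\to m_sp+bT^{r-1}p^{-r}.
\end{align}
\item[(iii)] If $m_s=0$ and $r=1$, then, for $z\ne1$ including $z=\infty$,
\begin{align}\label{eq:fast1}
 \frac{\chi(z)}{\eps bz}\to\frac1{z-1}+\ell\rho^*+\frac12,\qquad\rho^*=\alpha I_0+w(1)-\bar w .
\end{align}
The limit vanishes at $z_f=(2\rho^*-\ell)/(2\rho^*+\ell)$.
\item[(iv)] If $m_s=0$, $w=0$ and $r\ge2$, then, for $1<|z|\le\infty$,
\begin{align}\label{eq:fast2}
 \frac{\ell\chi(z)}{b\eps^rT^{r-1}z}\to S(z)=\sigma_0+\sum_{k\ge1}\frac{(v+\ell)k^{r-1}-v(k-\alpha)^{r-1}}{(r-1)!}\,z^{-k}.
\end{align}
Here $v=I_0-\ell/2>0$, and the real number $\sigma_0$ has the form
\begin{align}\label{eq:sigma0}
 \sigma_0=\sum_{k\ne0}\frac{v(e^{-2\pi jk\alpha}-1)+c_k}{(2\pi jk)^r},\qquad|c_k|\le2 .
\end{align}
\end{enumerate}
All four limits are locally uniform. By Hurwitz's theorem, every zero of a limit is approached, with its multiplicity, by zeros of the corresponding left side.

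Let $\varphi(\omega)$ be the phase of $H(j\omega)$, continued from $\varphi(0)=0$ along the imaginary axis and passing to the right of any zeros on it. The next theorem shows that the phase and amplitude conditions of Theorem~\ref{thm:global} are sharp.

\begin{theorem}\label{thm:converse}
Consider the loop \eqref{eq:loop}--\eqref{eq:trip}.
\begin{enumerate}
\item[(a)] Let $w=0$, and suppose that $\varphi(\omega)<-\pi/2$ for some $\omega>0$. Then there is $\kappa>0$ such that, with $m_s=\kappa/\eps$, the operating point is an unstable orbit for all small $\eps$. This applies to every $H$ that is not positive real and whose gain $|H(j\omega)|$ is nonincreasing on $\omega\ge0$.
\item[(b)] Let $H$ be strictly positive real, $m_s=0$ and $I_0>\frac12+\beta A_{ub}$. If $(1+\beta)A_{ub}>(1-D)I_0$, there is an admissible $w$ such that, for all small $\eps$, the operating point is not a stable orbit.
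\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $H(\lambda)/\lambda$ takes no negative real value on $\Re\lambda>0$. By the open mapping theorem, it does not vanish there either. The sum of the principal arguments of $H(\lambda)/\lambda$ and of $\lambda$ is then a continuous argument of $H$ on this half-plane, and it is zero for small $\lambda>0$. Letting $\lambda\to j\omega$ gives $\varphi(\omega)\ge-\pi+\pi/2$, contrary to the hypothesis.

Hence $H(\lambda_0)+\kappa T^2\lambda_0=0$ for some $\kappa>0$ and some $\lambda_0$ with $\Re\lambda_0>0$. With $m_s=\kappa/\eps$, the left side of \eqref{eq:trip} has positive derivative at the operating point by \eqref{eq:Xdot}, so we have a transversal orbit. By \eqref{eq:slow}, $J$ has an eigenvalue $1+\eps T(\lambda_0+o(1))$, which lies outside the unit circle.

If the gain is nonincreasing, $H$ has no imaginary zeros. Write it as a minimum-phase factor times a stable all-pass factor, both of unit dc gain. Bode's gain--phase relation~\cite{bode} expresses the phase of the first factor as an integral of $d\log|H|/d\log\omega$ against a positive weight. The second factor only adds lag. Thus $\varphi\le0$ on $\omega>0$, and $\Re H(j\omega)<0$ forces $\varphi(\omega)<-\pi/2$.

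(b) For admissible $w$, the difference $\bar w-w(1)$ can take any value in $[0,(1+\beta)A_{ub})$. Since $\alpha=1-D$, we can arrange $-\frac12<\rho^*<0$. The crossing is then transversal by \eqref{eq:Xdot}, and \eqref{eq:fast1} gives an eigenvalue tending to $z_f<-1$. If the operating point is an orbit at all, it is unstable.
\end{proof}

As an example, let $H(s)=(1+a_1s)/(1+a_2s+s^2)$ with $a_1,a_2>0$. Its phase is below $\pi/2$, and $\Re H(j\omega)$ has the sign of $1+(a_1a_2-1)\omega^2$. Theorem~\ref{thm:global} applies if $a_1a_2>1$, however lightly damped the poles are. Theorem~\ref{thm:converse}(a) applies if $a_1a_2<1$.

The destabilizing slope in Theorem~\ref{thm:converse} grows with $\tau$. Standard higher-order filters fail without it.

\begin{theorem}\label{thm:fixed}
Consider the loop \eqref{eq:loop}--\eqref{eq:trip} with $w=0$ and a fixed $m_s\ge0$. The following hold for all small $\eps$.
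\begin{enumerate}
\item[(a)] If $r\ge2$, or if $H$ has a zero with positive real part, the operating point is not small-signal stable.
\item[(b)] If $m_s=0$, $r=1$ and all zeros of $H$ have negative real part, it is small-signal stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that the crossing is transversal. A zero of $H$ with positive real part gives an unstable eigenvalue by \eqref{eq:slow} with $\kappa=0$. If $r\ge2$ and $m_s>0$, the limit in \eqref{eq:mid} has $r+1\ge3$ zeros equally spaced on a circle about the origin. One has positive real part and gives an unstable eigenvalue.

Now let $r\ge2$ and $m_s=0$. The function $S$ is rational, and its only pole is at $z=1$, of order $r$. Therefore
\begin{align*}
 \Pi(p)=(2p)^r\,S\Big(\frac{1+p}{1-p}\Big)
\end{align*}
is a real polynomial, with $\Pi(1)=2^r\sigma_0$. The sum $\sum_{k\ge1}e^{-s(k-\alpha)}=e^{\alpha s}/(e^s-1)$ equals $1/s$ plus a function analytic at $0$. Differentiating $r-1$ times gives
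\begin{align*}
 \sum_{k\ge1}\frac{(k-\alpha)^{r-1}}{(r-1)!}e^{-sk}=e^{-\alpha s}s^{-r}+O(1)\qquad(s\to0^+),
\end{align*}
and the same holds with $\alpha$ replaced by $0$. Hence $S(e^s)=s^{-r}[\ell+\alpha vs+O(s^2)]$. Substituting $s=\log\frac{1+p}{1-p}=2p+O(p^3)$ yields
\begin{align}\label{eq:Pi}
 \Pi(p)=\ell+2\alpha v\,p+O(p^2).
\end{align}

Suppose that $\Pi$ has no zero with positive real part. Factoring it over the reals shows that its nonzero coefficients have one sign. With $\ell=1$, this gives $2^r\sigma_0\ge1+2\alpha v$. On the other hand, the terms $c_k$ in \eqref{eq:sigma0} contribute at most $4\sum_{k\ge1}(\pi k)^{-r}\le\frac23$ to $2^r\sigma_0$. The remaining terms contribute
\begin{align*}
 2v\sum_{k\ge1}\frac{1-\cos2\pi k\alpha}{\pi^2k^2}=2\alpha(1-\alpha)v
\end{align*}
if $r=2$, and at most $4\alpha v\sum_{k\ge1}(\pi k)^{1-r}\le\frac23\alpha v$ if $r\ge3$. Thus $2^r\sigma_0\le\frac23+2\alpha v$, a contradiction.

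It follows that $S$ has a zero with $1<|z|\le\infty$. By \eqref{eq:fast2}, so does $\chi(z)/z$ for small $\eps$. Its value at infinity is $\ell\sigma\ne0$, so this zero is an unstable eigenvalue.

(b) Here $b>0$, because $H(0)=1$ and $H$ has no positive zero. Integrating \eqref{eq:Xdot} gives
\begin{align*}
 CX(t;\xi^*,v^*)-I_c=\eps b\,(t-1)\,[t/2+\alpha I_0+O(\eps)],
\end{align*}
so the operating point is a transversal orbit. One eigenvalue is $0$. By \eqref{eq:fast1}, a second tends to $z_f\in(-1,1)$. By \eqref{eq:slow}, the other $N-1$ are $1+\eps T(\lambda_i+o(1))$, where the $\lambda_i$ are the zeros of $H$. All lie in the open unit disk.
\end{proof}

Part (a) covers Butterworth, Bessel, all-pole Chebyshev and RC-ladder filters of every order above one, at every duty ratio and every load in continuous conduction.

\section{Constant On-Time Valley Control}\label{sec:valley}
In valley control the current is sensed during the variable off interval, and the filter input is zero during the fixed on interval~\cite{note}. We now measure time in units of the steady-state off time, so that $T_0=\Ton/\Toff$, $T=1+T_0$, $\eps=\Toff/\tau$ and $\alpha=D$. Let $v$ be the peak current at the start of the off interval. The input in \eqref{eq:X} becomes $v-t'+w(t')$, and in continuous conduction $v_n=v_{n-1}-t_n+1$. The off time is the first $t_n\in[T_{\min},T_{\max}]$ with
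\begin{align}
 CX(t_n;\xi_{n-1},v_{n-1})-m_st_n\le I_c,\qquad I_c=I_0/T-m_s,
\end{align}
or $T_{\max}$ if there is none. Again $I_0>1/2$ is the limiting mean current without interference. Equations \eqref{eq:det}--\eqref{eq:Pi} hold with $\ell=-1$.

To raise the current, this loop must shorten the interval in which the current is sensed. The mean filter input therefore first moves the wrong way. This is the mechanism of the familiar right-half-plane zero of the boost converter~\cite{erickson}.

\begin{theorem}\label{thm:valley}
Consider the valley loop with $w=0$ and a fixed $m_s\ge0$. The following hold for all small $\eps$.
\begin{enumerate}
\item[(a)] If $m_s=0$, the operating point is not small-signal stable, whatever the shape $H$.
\item[(b)] If $m_s>0$, the same is true when $r\ge2$ or when $H$ has a zero with positive real part.
\item[(c)] Let $m_s>0$ and $r=1$, let all zeros of $H$ have negative real part, and set $\Gamma=\lim_{\omega\to\infty}\Re[1/H(j\omega)]$. The operating point is small-signal stable if
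\begin{align}\label{eq:ramp}
 \Gamma\,m_sT>DI_0-\tfrac12,
\end{align}
and unstable if the inequality is reversed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $r=1$, the zero in \eqref{eq:fast1} is $z_f=(2DI_0+1)/(2DI_0-1)$, so $1<|z_f|\le\infty$. If $r\ge2$, the first two coefficients in \eqref{eq:Pi} have opposite signs, so $\Pi$ has a zero with positive real part. In both cases $\chi(z)/z$ has a zero with $1<|z|\le\infty$. Either the crossing is not transversal, or $J$ has an unstable eigenvalue.

(b) The limits \eqref{eq:slow} and \eqref{eq:mid} do not depend on $\ell$, so the argument of Theorem~\ref{thm:fixed}(a) applies.

(c) The filter output has slope $O(\eps)$, so the operating point is a transversal orbit. By \eqref{eq:slow}, $N-1$ eigenvalues are $1+\eps T(\lambda_i+o(1))$, where the $\lambda_i$ are the zeros of $H$. They are stable. By \eqref{eq:mid} with $b>0$, the other two form a nonreal pair $z_0,\bar z_0$. Setting $z=0$ in \eqref{eq:det} gives
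\begin{align*}
 \det J=\frac{m_s\,e^{\eps T\operatorname{tr}F}}{m_s-\sigma},\qquad\text{where }\sigma=\eps b\,(DI_0-\tfrac12)+O(\eps^2).
\end{align*}
Expanding $1/H$ at infinity shows that $\sum_i\lambda_i-\operatorname{tr}F=b\Gamma$. Dividing $\det J$ by the product of the first $N-1$ eigenvalues, we obtain
\begin{align*}
 |z_0|^2=1+\frac{\eps b}{m_s}\Big(DI_0-\tfrac12-\Gamma m_sT\Big)+o(\eps),
\end{align*}
which proves both claims.
\end{proof}

For a first-order filter, $\Gamma=1$. Condition \eqref{eq:ramp} then requires the ramp to rise, in one period, by more than $D$ times the mean current less half the ripple. The required slope thus grows with the load.

\section{Conclusion}
For rational filters scaled sufficiently far below the switching frequency, this paper establishes three results: (1) strict positive realness gives large-signal stability of constant off-time control at every compensation slope, under the sharp interference bound \eqref{eq:amp} and, for a positive minimum on time, a bound on the current; (2) positive realness is necessary for this among filters with nonincreasing gain, and relative degree one is necessary for small-signal stability at any fixed slope; (3) uncompensated valley control is never small-signal stable.

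The threshold on $\tau$ is not computed, and the output-voltage dynamics are not modeled. We have not settled shapes that are positive real but not strictly so, nor global stability at one fixed slope for minimum-phase shapes that are not positive real.

\appendices
\section{Linearized Model and Its Slow-Filter Limits}\label{app}
\subsection{Linearized Model for a General Filter}
The derivation is the standard sampled-data one; compare \cite[Theorem~1]{fangcot}. At the operating point,
\begin{align*}
 \eta_n=M\eta_{n-1}+\gamma x_{n-1}+f\delta_n,\qquad x_n=x_{n-1}+\ell\delta_n,\qquad C\eta_n+\ell m_s\delta_n=0 .
\end{align*}
Eliminating $\delta_n$ gives
\begin{align*}
 J=J_0-\frac1{\sigma+\ell m_s}\begin{bmatrix}f\\ \ell\end{bmatrix}\begin{bmatrix}C&0\end{bmatrix}J_0,\qquad J_0=\begin{bmatrix}M&\gamma\\0&1\end{bmatrix}.
\end{align*}
The matrix determinant lemma and the identity $J_0(zI-J_0)^{-1}=z(zI-J_0)^{-1}-I$ yield \eqref{eq:det}.

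\subsection{Limits for a Slow Filter}
For either sign, the computation leading to \eqref{eq:op} and \eqref{eq:Xdot} gives $v^*=I_0-\ell/2-\bar w+O(\eps)$ and
\begin{align*}
 M=I+\eps TF+O(\eps^2),\qquad\gamma=\eps B+O(\eps^2),\qquad f=\eps B(\rho^*+\ell/2)+O(\eps^2).
\end{align*}
Substitution into \eqref{eq:chi} proves \eqref{eq:slow} and \eqref{eq:fast1}. It also shows that $\sigma=O(\eps)$.

Now let $w=0$. The periodic filter input drops by $v^*+\ell$ when the comparator trips, jumps by $v^*$ a time $T_0$ later, and then has slope $\ell$ for one time unit. Following the derivative of the filter state around one period gives
\begin{align*}
 f=M[f-\eps(v^*+\ell)B]+\eps v^*e^{\eps F}B+\ell\gamma .
\end{align*}
Eliminating $\gamma$ from \eqref{eq:chi}, we obtain
\begin{align}\label{eq:chi2}
 \frac{\chi(z)-m_s(z-1)}{\ell z}=\sigma+\eps C(zI-M)^{-1}B',\qquad B'=[(v^*+\ell)M-v^*e^{\eps F}]B .
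\end{align}
If $r\ge2$, the derivative of the filter output is continuous and has an absolutely convergent Fourier series. Its value at the trip is
\begin{align*}
 \sigma=\frac1T\sum_{k\ne0}H\Big(\frac{2\pi jk}{\eps T}\Big)\big[v^*(e^{-2\pi jk\alpha}-1)+c_k\big],\qquad c_k=\ell\Big(\int_{T_0}^Te^{-2\pi jkt/T}dt-1\Big).
\end{align*}
Since $H(s)\sim b/s^r$, dominated convergence gives $\sigma/(b\eps^rT^{r-1})\to\sigma_0$. In particular, $\sigma=O(\eps^r)$ for every $r\ge1$.

Let $h(t)=Ce^{Ft}B$. For $|z|>1$,
\begin{align*}
 C(zI-M)^{-1}B'=\sum_{k\ge1}\big[(v^*+\ell)\,h(\eps Tk)-v^*h(\eps T(k-\alpha))\big]z^{-k}.
\end{align*}
We have $h(t)\sim bt^{r-1}/(r-1)!$ as $t\to0$, and $|h(t)|\le Kt^{r-1}$ for all $t\ge0$. Dominated convergence in \eqref{eq:chi2} proves \eqref{eq:fast2}.

Finally, let $z=1+\zeta$ with $\zeta=\eps^{r/(r+1)}p$, so that $\zeta\to0$ and $\eps/\zeta\to0$. Expand $(zI-M)^{-1}=\sum_{k\ge0}(M-I)^k\zeta^{-k-1}$. Because $CF^iB=0$ for $i<r-1$, the number $C(M-I)^kB'$ is $O(\eps^{r-1})$ for $k<r-1$. It equals $\ell b(\eps T)^{r-1}(1+O(\eps))$ for $k=r-1$, and its modulus is at most $(K\eps)^k$ for $k\ge r$. The right side of \eqref{eq:chi2} is therefore $\ell b\eps^rT^{r-1}\zeta^{-r}(1+o(1))$, which proves \eqref{eq:mid}.

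\end{document}
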